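# How Many Beliefs Can an Open-Loop Circulant POMDP Reach?

Claude

*Autonomous unpublished manuscript*

## Abstract

Hsu, Lee, and Rong proposed the covering number of the reachable belief space as a measure of POMDP complexity, and identified circulant state-transition matrices as a structure that keeps it small. Their bound is exponential in the number of actions. We determine how far it can be improved for open-loop POMDPs whose nonzero transition probabilities are at least a constant $p<1/2$. With $n$ states, arbitrarily many actions, and a fixed covering radius $\delta\le 1/2$, the worst-case covering number is $\exp((\log n)^{5/2+o(1)})$. A robot on a ring that occasionally fails to move already attains this value, so no polynomial bound is possible. The matching upper bound needs no assumption on eigenvalues and holds on every finite abelian group. The two bounds also agree in their dependence on $\delta$ down to $\delta=(\log n)^{-1/2}$.

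## 1 Introduction

Point-based algorithms for partially observable Markov decision processes (POMDPs) replace the space $\mathcal R(b_0)$ of beliefs reachable from $b_0$ by a finite sample. Hsu, Lee, and Rong [10] showed that the cost of doing so is controlled by the covering number $\mathcal C(\delta)$, the number of $l_1$ balls of radius $\delta$ needed to cover $\mathcal R(b_0)$. They then listed properties that make $\mathcal C(\delta)$ small. One of them concerns only the dynamics. Suppose that there are $n$ states and no observations, and that the $\ell$ actions have circulant matrices, each with at most $m$ eigenvalues of magnitude above $\zeta<1$. Their Proposition 4 gives

$$\mathcal C(\delta)=O\big((8\ell mn/\delta)^{2\ell m}+h^\ell\big),\qquad h=\log_\zeta(\delta/2n).$$

This bound is useful when there are few actions and each is strongly smoothing. It leaves open how much translation invariance achieves without these two conditions.

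A simple example makes the question concrete. The *slipping robot* lives on a ring of $n$ cells and starts at a known cell. For each $g\in\mathbb Z_n$, it has an action that advances it by $g$ cells. With probability $p$ the action fails and the robot stays where it is. The robot observes nothing. Here the bound above exceeds $n^{2n}$. On the other hand, repeated slipping blurs the belief, so one might hope for a cover of polynomial size.

We show that the truth lies in between. For fixed $0<p<1/2$ and $(\log n)^{-1/2}\le\delta\le1/2$, the slipping robot has

$$\log\mathcal C(\delta)=\Big(\frac{\log^{5/2}n}{\delta}\Big)^{1+o(1)}.$$

The lower bound is in Section 4. The upper bound, in Section 5, applies to every open-loop circulant POMDP whose nonzero transition probabilities are at least $p$. The slipping robot is therefore essentially the worst case in this class.

The exponent has an intuitive explanation. Write $d=\log n$. The ring contains a grid of nearly $d$ dimensions, and after many moves in this grid the belief is close to a Gaussian, which has about $d^2$ parameters. However, the belief becomes Gaussian slowly. After $t$ well-spread moves, its normalized third moments still have size about $d^{3/2}/t$. They remain visible until $t\approx d^{3/2}/\delta$, and they record about $d$ bits of each move. The upper bound shows that no arithmetic relations among the moves, and no number of repetitions, let a belief record substantially more.

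## 2 Related Works

The covering number has been used to analyze heuristic search [16], learning [17], and offline evaluation [18]. Golowich, Moitra, and Rohatgi [8] obtain quasi-polynomial planning from informative observations, which are absent in our setting. We know of no earlier improvement of the circulant bound in [10], nor of a superpolynomial lower bound for the class studied here.

A reachable belief in our setting is the law of a sum of independent random variables. Covers for such sums are known for indicators [5], bounded integers [7], and standard basis vectors [4]. Approximating a sum by a few summands plus a rounded Gaussian is an idea from this literature. The closest work is that of De, Long, and Servedio [6], who learn sums whose summands take values in a common set of constant size. These bounds depend on the total number of values that the summands can take, which for us may be $n$.

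Basu, Kothari, Meka, and Tudose [1] show that every abelian Cayley graph has a constant-accuracy spectral sparsifier with $O(\log n)$ generators. This might suggest that about $\log^2n$ bits describe a belief. Theorem 1 shows that approximation in $l_1$ requires more.

Our proofs use several known ideas. The main external result is the reverse Minkowski theorem of Regev and Stephens-Davidowitz [13], together with the canonical filtration of a lattice [9]. The link between entropy increments and approximate translation invariance comes from the theory of random walks [11, 2]. We also use Lindeberg's replacement method and sampling by leverage scores [14]. Cubic test statistics were used for a different Gaussian approximation problem in [3].

## 3 Preliminaries

Logarithms are to base 2. As in [10], a $\delta$-cover of a set contains a point at $l_1$ distance less than $\delta$ from each member of the set.

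**Definition 1** Let $G$ be an abelian group of order $n$. A *$p$-step* is a probability distribution on $G$ whose nonzero entries are at least $p$. A *$p$-circulant POMDP* has state space $G$, no observations, and actions that convolve the belief with $p$-steps.

For $G=\mathbb Z_n$, the actions are exactly the circulant stochastic matrices with nonzero entries at least $p$. Other groups include grids with periodic boundaries.

We write convolution as multiplication. The point mass at $x$ is $[x]$, and we set $1=[0]$ and $\Delta_x=[x]-1$. The $l_1$ (total variation) norm of a signed measure is $\|\sigma\|$. It does not increase under convolution with a probability measure. For a probability measure $\mu$, define the Hilbert norm $\|\sigma\|_\mu=(\int(d\sigma/d\mu)^2d\mu)^{1/2}$. By Jensen's inequality, neither norm increases when the measures are pushed forward along a map, and

$$\|\sigma\|\le\|\sigma\|_\mu,\qquad \|\sigma\sigma'\|_{\mu\mu'}\le\|\sigma\|_\mu\|\sigma'\|_{\mu'}.\tag{1}$$

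**Lemma 1** *Let $\mu_1,\dots,\mu_t,\nu$ be probability measures. Let $\sigma_i,\omega_i$ be signed measures, each $\sigma_i$ of total mass zero. Then*

$$\Big\|\sum_i\sigma_i\omega_i\prod_{j\ne i}\mu_j\Big\|^2\le\sum_i\|\sigma_i\|_{\mu_i}^2\|\omega_i\|_\nu^2 .$$

**Proof.** Take independent $X_i\sim\mu_i$ and $Z\sim\nu$. The measure on the left is the image under addition of their joint law, weighted by $\sum_i\frac{d\sigma_i}{d\mu_i}(X_i)\frac{d\omega_i}{d\nu}(Z)$. The terms of this sum are orthogonal. $\square$

Let $\nu=\mathcal N(\Gamma)$ be the centered Gaussian with covariance $\Gamma$, and let $|v|_\Gamma^2=v^T\Gamma^{-1}v$. The terms of the Hermite expansion are orthogonal for $\|\cdot\|_\nu$:

$$[v]\nu=\sum_{l\ge0}\frac{(-\partial_v)^l\nu}{l!},\qquad \Big\|\frac{\partial_v^l\nu}{l!}\Big\|_\nu^2=\frac{|v|_\Gamma^{2l}}{l!}.\tag{2}$$

We have $\|\Delta_v\nu\|\le\|\partial_v\nu\|\le|v|_\Gamma$. Splitting $\nu$ into $k$ equal factors gives

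$$\|\Delta_{v_1}\cdots\Delta_{v_k}\nu\|,\ \ \|\partial_{v_1}\cdots\partial_{v_k}\nu\|\ \le\ k^{k/2}\prod_j|v_j|_\Gamma.\tag{3}$$

For a finite nonnegative measure $J$, the compound Poisson law with jump measure $J$ is $\mathrm{Poi}(J)=\exp(J-\|J\|)$.

The determinant of a lattice is its covolume within its span, with $\det\{0\}=1$. Any two sublattices of a lattice satisfy the standard inequality [9, 13]

$$\det(\Lambda'\cap\Lambda'')\det(\Lambda'+\Lambda'')\le\det\Lambda'\det\Lambda''.\tag{4}$$

The *reverse Minkowski theorem* [13] states that if a lattice $L$ has rank at most $r$ and all its sublattices have determinant at least 1, then $\sum_{y\in L\setminus0}e^{-\pi T^2|y|^2}\le1/2$, where $T=10(\log r+2)$.

**Definition 2** For $a>0$, an *$a$-core* of a lattice is a sublattice $\Lambda'$ that minimizes $\det\Lambda'/a^{\operatorname{rank}\Lambda'}$.

**Lemma 2** *Let $\Lambda_0$ be an $a$-core of a lattice of rank at most $r$, and let $W$ be its span. Suppose that $\theta=2\pi V/(aT)^2\ge1$. Then the spherical Gaussian of variance $V$ on $W$, reduced modulo $\Lambda_0$, is within $2^{-\theta}$ of uniform.*

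**Proof.** Let $M$ be a primitive sublattice of the dual lattice $\Lambda_0^*$. Then $\Lambda_0\cap M^\perp$ has rank $\operatorname{rank}\Lambda_0-\operatorname{rank}M$ and determinant $\det\Lambda_0\det M$. Minimality gives $\det M\ge a^{-\operatorname{rank}M}$, so the reverse Minkowski theorem applies to $a\Lambda_0^*$. The nonconstant Fourier coefficients of the reduced Gaussian therefore sum to $\sum_{y\in\Lambda_0^*\setminus 0}(e^{-\pi T^2a^2|y|^2})^\theta\le2^{-\theta}$. $\square$

## 4 The Covering Number and the Slipping Robot

Our first main result shows that circulant matrices do not guarantee a polynomial covering number, even when each action has at most two outcomes.

**Theorem 1** *Fix $0<p<1/2$ and $0<\epsilon<1/2$. For all sufficiently large $n$ and all $\delta$ with $(\log n)^{-1/2}\le\delta\le1/2$, the slipping robot on $\mathbb Z_n$ satisfies*

$$\log\mathcal C(\delta)\ge\Big(\frac{\log^{5/2}n}{\delta}\Big)^{1-\epsilon}.$$

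**Proof.** We store a sign matrix in the third moments of the belief, and separate different matrices with a cubic statistic.

Let $k$ be the largest integer with $(8k^2+1)^{5k}\le n$, so that $k=\Theta(\log n/\log\log n)$. Take a $q$-regular bipartite graph with $k$ vertices on each side, where $1\le q\le k$ is chosen later. Label every edge with a vector in $\{\pm1\}^k$. Now replace each vertex $u$ by two copies $(u,\pm1)$. For each edge $uu'$, join $(u,s)$ to $(u',s')$ by an edge carrying $ss'$ times the old label. The new graph is $2q$-regular, with $4k$ vertices and $t=4kq$ edges. Its labels are the columns $C_e$ of a $k\times t$ matrix $C$, and

$$\sum_{e\ni u}C_e=0\quad\text{for every vertex }u.\tag{5}$$

At least half of all $k\times kq$ sign matrices have operator norm $O(\sqrt{kq})$ [15, Section 4.4]. A Hamming ball of relative radius $1/4$ contains at most a fraction $e^{-k^2q/8}$ of all these sign matrices. Greedy selection thus gives a family $\mathcal F$ of at least $\frac12e^{k^2q/8}$ matrices $C$, each with $\|C\|_{\rm op}^2=O(t)$, such that distinct members have squared Frobenius distance at least $kt$.

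For an edge $e=ab$, form $(\mathbf 1_a+\mathbf 1_b,\,C_e)\in\mathbb Z^{4k}\times\mathbb Z^k$. Read its entries as digits in base $2t+1$ to obtain $g_e\in\mathbb Z_n$. Let $b_C$ be the belief reached from cell 0 by taking each action $g_e$ once.

The encoding is injective on $[-t,t]^{5k}$, so the robot's position determines the sum of the vectors of the successful actions. Let $\xi_e$ be the success indicator of action $g_e$, normalized to mean 0 and variance 1. By (5), the quantities

$$x_u=\sum_{e\ni u}\xi_e,\qquad z=\sum_e\xi_eC_e$$

are functions of the position, and these functions do not depend on $C$. Also $\xi_e^2=1+\kappa\xi_e$, where $\kappa=\mathbb E\xi_e^3$ is nonzero because $p\ne1/2$.

Given distinct $C',C''\in\mathcal F$, set $F=C'-C''$ and consider the statistic

$$f=\sum_{e=ab}x_ax_b\langle F_e,z\rangle.$$

Under $b_C$, we have $f=\sum B_{e_1e_2e_3}\xi_{e_1}\xi_{e_2}\xi_{e_3}$. Here $B_{e_1e_2e_3}=\langle F_e,C_{e_3}\rangle$ if an edge $e$ joins the left end of $e_1$ to the right end of $e_2$, and it is zero otherwise. Hence

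$$\sum B_{e_1e_2e_3}^2=4q^2\|F^TC\|_{\rm Fr}^2=O(q^2t\|F\|_{\rm Fr}^2).$$

By (5), the three sums $\sum_eB_{eee'}$, $\sum_eB_{ee'e}$, and $\sum_eB_{e'ee}$ vanish for every $e'$.

Make $f$ multilinear using $\xi_e^2=1+\kappa\xi_e$. The constant term is $\kappa\sum_eB_{eee}=\kappa\langle F,C\rangle$. Because the three sums vanish, the coefficient of $\xi_e$ is $(\kappa^2-2)B_{eee}$. Every other coefficient is a bounded combination of six entries of $B$, with no entry used twice. So $f$ has standard deviation $O(q\sqrt t\,\|F\|_{\rm Fr})$. Its means under $b_{C'}$ and $b_{C''}$ differ by $M=|\kappa|\,\|F\|_{\rm Fr}^2$. Since $\|F\|_{\rm Fr}^2\ge kt$, both standard deviations are $O(Mq/\sqrt k)$.

Suppose that $\|b_{C'}-b_{C''}\|<2\delta$. Couple the two positions so that they differ with probability less than $\delta\le1/2$, and let $f',f''$ be the two centered values of $f$. When the positions agree, $f'-f''$ equals a fixed number of magnitude $M$. As $\mathbb E(f'-f'')=0$, Hölder's inequality gives

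$$M/2\le\|f'-f''\|_{L^{1/\epsilon}}\,\delta^{1-\epsilon}.$$

By hypercontractivity [12, Chapter 10], the $L^{1/\epsilon}$ norm of a cubic polynomial in the $\xi_e$ is at most a constant, depending on $p$ and $\epsilon$, times its $L^2$ norm. It follows that $q\ge c\sqrt k\,\delta^{\epsilon-1}$ for some $c=c(p,\epsilon)>0$.

Now take $q=\lfloor\frac c2\sqrt k\,\delta^{\epsilon-1}\rfloor$, which lies in $[1,k]$ for large $n$ and the stated range of $\delta$. The beliefs $b_C$ for $C\in\mathcal F$ are then at least $2\delta$ apart. Therefore $\log\mathcal C(\delta)=\Omega(k^2q)=\Omega(k^{5/2}\delta^{\epsilon-1})$, which implies the theorem. $\square$

## 5 Bounding the Covering Number from Above

We now show that the example cannot be substantially improved.

**Theorem 2** *Fix $p>0$ and $0<\epsilon<1$. There is a constant $c=c(p,\epsilon)$ such that for every $p$-circulant POMDP with $n\ge2$ states, every $b_0$, and every $0<\delta\le1$,*

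$$\log\mathcal C(\delta)\le c\,\Big(\frac{\log^{5/2}n}{\delta}\Big)^{1+\epsilon}.$$

It suffices to give every finite product $\mu$ of $p$-steps a short approximate description, since convolution with $b_0$ does not increase distances. We keep a few steps, which make the belief smooth. We represent the other steps as short vectors in $O(\log n)$ dimensions. We then replace their sum by a Gaussian plus a few Poisson jumps that carry the third moments.

Throughout this section, implied constants depend only on $p$ and $\epsilon$, and

$$d=\log n,\quad D=\frac{2d}\delta,\quad K=D^{\epsilon/3},\quad \eta=\frac\delta{K^2},\quad \lambda=\frac\eta{\sqrt d},\quad N=\frac d\lambda.$$

Note that $D^{-2}\le\lambda\le\eta$. We may assume that $D$ is large, for otherwise $n$ and $1/\delta$ are bounded. It is then enough to achieve error $O(K\eta)=O(\delta/K)$. After factoring a translation $[x_0]$ out of $\mu$, we may also assume that every step has an atom at 0.

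### 5.1 Smooth Beliefs

A belief has at most $d$ bits of entropy, so few steps can raise its entropy appreciably. The others must shift it by elements under which it is nearly invariant.

**Lemma 3** *One can remove at most $4N$ steps, with product $Y$, so that the following holds whenever each of $g,h$ is an atom of a remaining step or the negative of one. First, $\|\Delta_g^4Y\|=O(\lambda^2)$. Second, there is a measure $Y_{g,h}$ with*

$$\|Y-Y_{g,h}\|=O(\lambda^2),\qquad\|\Delta_gY_{g,h}\|_Y=O(\sqrt\lambda),\qquad\|\Delta_g\Delta_hY_{g,h}\|_Y=O(\lambda).$$

**Proof.** Start with $U=1$. While multiplying by some remaining step raises the entropy $H(U)$ by more than $\lambda$, move that step into $U$. This removes at most $N$ steps. Every remaining step $\mu_i$ then satisfies

$$\sum_x\mu_i(x)\,\mathrm{KL}([x]U\,\|\,\mu_iU)=H(\mu_iU)-H(U)\le\lambda.$$

Relative entropy dominates squared Hellinger distance, and atoms have mass at least $p$. By the triangle inequality,

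$$\sum_x\big(\sqrt{U(x+g)}-\sqrt{U(x)}\big)^2\le4\lambda/p.\tag{6}$$

In particular, $\|\Delta_gU\|=O(\sqrt\lambda)$.

Call $x$ *bad* if $U(x)>2U(x+g)$, and let $B$ be the restriction of $U$ to the bad points. By (6), $\|B\|_U^2=\|B\|=O(\lambda)$. Moreover,

$$\|[g](U-B)-U\|_U^2=\sum_x\frac{(U(x)-B(x)-U(x+g))^2}{U(x+g)}=O(\lambda),$$

with $0/0=0$. Indeed, the bad points contribute at most $\|B\|$, and any other point contributes at most $(1+\sqrt2)^2$ times its term in (6). Thus $\|\Delta_g(U-B)\|_U=O(\sqrt\lambda)$.

Run the removal procedure four times in succession and set $Y=U_1U_2U_3U_4$. The first claim follows at once. Define $B_1,B_2$ using $g$, define $B_3,B_4$ using $h$, and put

$$Y_{g,h}=(U_1U_2-B_1B_2)(U_3U_4-B_3B_4).$$

The other claims follow from (1), the identity $U_1U_2-B_1B_2=(U_1-B_1)U_2+B_1(U_2-B_2)$, and the same identity for the second factor. $\square$

Let $P$ be the product of the remaining steps, so that $\mu=[x_0]YP$.

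### 5.2 Low-Dimensional Coordinates

For a list $I=(g_1,\dots,g_r)$ of elements of $G$, define the rounding map $\phi_I:\mathbb R^r\to G$ by $\phi_I(u)=\sum_j\lfloor u_j+\frac12\rfloor g_j$. The lattice of relations $\Lambda_I=\{z\in\mathbb Z^r:\phi_I(z)=0\}$ has index at most $n$ in $\mathbb Z^r$. For each $I$, fix a 4-core $\Lambda_0$ of $\Lambda_I$, and let $W$ be its span. Define

$$c(\Lambda')=\log\det\Lambda'+r-\operatorname{rank}\Lambda',\qquad\Psi(I)=\min_{\Lambda'\subseteq\Lambda_I}c(\Lambda').$$

Then $\Psi(\emptyset)=0$ and $\Psi(I)\le d$. Say that $g$ is *resolved* by $I$ if $\Psi(I,g)<\Psi(I)+\frac12$. A step is resolved if all its nonzero atoms are.

**Lemma 4** *If $g$ is resolved by $I$, then $g=\phi_I(z)$ for some $z\in\mathbb Z^r$ with $\operatorname{dist}(z,W)\le1$.*

**Proof.** Let $\Lambda''\subseteq\mathbb Z^{r+1}$ attain $\Psi(I,g)$, and let $\Lambda'\subseteq\Lambda_I$ consist of its vectors with last coordinate zero. If $\Lambda''=\Lambda'$, then $\Psi(I,g)\ge\Psi(I)+1$, which is impossible. So $\Lambda''=\Lambda'+\mathbb Z(z,-j)$ for some $z\in\mathbb Z^r$ and integer $j\ge1$, and

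$$\Psi(I,g)=c(\Lambda')+\tfrac12\log\big(j^2+\operatorname{dist}(z,\operatorname{span}\Lambda')^2\big).$$

Since $c(\Lambda')\ge\Psi(I)$, we obtain $j=1$, $\operatorname{dist}(z,\operatorname{span}\Lambda')<1$, and $c(\Lambda')<\Psi(I)+\frac12$. In particular, $g=\phi_I(z)$.

It remains to show that $\Lambda'\subseteq W$. Let

$$e=\operatorname{rank}(\Lambda'+\Lambda_0)-\operatorname{rank}\Lambda_0=\operatorname{rank}\Lambda'-\operatorname{rank}(\Lambda'\cap\Lambda_0).$$

As $\Lambda_0$ is a 4-core, $\det(\Lambda'+\Lambda_0)\ge4^e\det\Lambda_0$. By (4), $\det(\Lambda'\cap\Lambda_0)\le4^{-e}\det\Lambda'$. Hence $\Psi(I)\le c(\Lambda'\cap\Lambda_0)\le c(\Lambda')-e$, which forces $e=0$. $\square$

### 5.3 Undetectable Noise

Gaussian noise of variance $K$ in these coordinates erases the directions in $W$, by Lemma 2. We need to choose $I$ so that this noise barely changes the belief. Let $\beta$ be the image of $\mathcal N(K\,\mathrm{Id})$ under $\phi_I$.

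**Lemma 5** *There is a list $I$ of length $r\le2d$ that resolves all but at most $N$ steps of $P$ and satisfies $\|(\beta-1)YP\|=O(K\eta)$.*

**Proof.** Begin with the empty list. While more than $N$ steps are unresolved, designate an unresolved atom in each, pick one of these steps uniformly at random, and append its designated atom to $I$. Each round raises $\Psi$ by at least $1/2$, so there are at most $2d$ rounds.

We first reduce the claim to a bound on second differences. We have $\beta=\prod_j\beta_j$, where $\beta_j$ is the law of $\xi g_j$ and $\xi$ is a rounded Gaussian. Let $K'=O(K)$ be the variance of $\xi$, and set

$$A_j=\tfrac{K'}2([g_j]+[-g_j]-2)=-\tfrac{K'}2\Delta_{g_j}\Delta_{-g_j}.$$

Then $e^{A_j}$ is the law of $\xi'g_j$, where $\xi'$ is a difference of two independent Poisson variables. The variables $\xi,\xi'$ have the same first three moments, and their fourth moments are $O(K^2)$. For every integer $a$, Newton's formula gives

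$$[ag]=\sum_{l\le3}\binom al\Delta_g^l+\Delta_g^4\omega_a,\qquad\|\omega_a\|=O(a^4).$$

Thus $\|(\beta_j-e^{A_j})Y\|=O(K^2\lambda^2)$ by Lemma 3. With $A=\sum_jA_j$, telescoping gives $\|(\beta-e^A)Y\|=O(K^2\eta^2)=O(K\eta)$. Also $\|(e^A-1)YP\|\le\|AYP\|$, because $e^{sA}$ is a probability measure for $s\ge0$. It therefore suffices to prove that

$$\mathbb E\Big\|\sum_jS_j\Big\|=O(\eta),\qquad\text{where } S_j=\Delta_{g_j}\Delta_{-g_j}YP.$$

Put $\theta_j=\Delta_{g_j}\Delta_{-g_j}Y_{g_j,-g_j}$, with $S_j=\theta_j=0$ after the process stops. Let $\mathbb E_j$ denote expectation given the rounds before round $j$. Up to an error of norm $O(d\lambda^2)=O(\eta^2)$,

$$\sum_jS_j=P\sum_j(\theta_j-\mathbb E_j\theta_j)+\sum_j\mathbb E_jS_j.$$

The first sum on the right is a martingale with increments $O(\lambda)$ in the Hilbert norm $\|\cdot\|_Y$. Its expected norm is $O(\lambda\sqrt d)=O(\eta)$.

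For the second sum, let $F$ index the unresolved steps $\mu_i$ in round $j$, and let $a_i$ be their designated atoms. Then

$$\mathbb E_jS_j=\frac1{|F|}\sum_{i\in F}\Delta_{a_i}\Big(\sum_h\mu_i(h)\,\Delta_{-a_i}(1+\Delta_h)Y\Big)\prod_{l\ne i}\mu_l,$$

where the product runs over the other steps of $P$. Replacing $Y$ by $Y_{-a_i,h}$ in each term costs $O(\lambda^2)$. The bracket then has $\|\cdot\|_Y$ norm $O(\sqrt\lambda)$, while $\|\Delta_{a_i}\|_{\mu_i}^2\le2/p$. Since $|F|>N$, Lemma 1 gives $\|\mathbb E_jS_j\|=O(\sqrt{\lambda/N}+\lambda^2)=O(\eta/d)$. Summing over the rounds completes the proof. $\square$

Fix this $I$. Write $P=Y'P_0$, where $Y'$ is the product of the unresolved steps. We now pass to the group

$$\mathbb T=(G\times\mathbb R^r)\big/\{(\phi_I(z),\,w-z):z\in\mathbb Z^r,\ w\in W\}.$$

The subgroup is closed because $W$ is rational. We regard measures on $G$ and on $\mathbb R^r$ as measures on $\mathbb T$. By Lemma 4, each resolved atom is *equal* in $\mathbb T$ to a vector of $\mathbb R^r$ of length at most 1. This identification is exact, so its cost does not grow with the number of steps.

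To return to $G$, let $\Pi$ send $(x,u)$ to the law of $x+\phi_I(u+w)$, where $w$ is uniform on $W/\Lambda_0$. This Markov kernel is well defined on $\mathbb T$, depends only on $I$, and commutes with convolution by measures on $G$. Lemma 2 gives $\|\Pi\mathcal N(K\,\mathrm{Id})-\beta\|\le2^{-\Omega(K/\log^2D)}\le\eta$. Hence

$$\big\|\mu-[x_0]\,Y'\,\Pi\big(YP_0\,\mathcal N(K\,\mathrm{Id})\big)\big\|=O(K\eta).\tag{7}$$

If $r=0$, then $P_0=1$ and the next three lemmas are not needed.

### 5.4 Matching Three Moments

View each step $\mu_i$ of $P_0$ as the law of a random vector $X_i$ in the unit ball of $\mathbb R^r$, with mean $m_i$ and covariance $\Sigma_i$. Set $\Sigma=\sum_i\Sigma_i$ and

$$J=\frac18\sum_i\mathrm{law}\big(2(X_i-m_i)\big),\qquad\Xi=\Big[\sum_im_i\Big]\,\mathcal N(K\,\mathrm{Id}+\Sigma/2)\,\mathrm{Poi}(J).$$

The jumps reproduce the third moments while using only half of the covariance.

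**Lemma 6** *On $\mathbb T$, we have $\|YP_0\,\mathcal N(K\,\mathrm{Id})-Y\Xi\|=O(\eta)$.*

**Proof.** For $0\le s\le1$, let $\Gamma_s=K\,\mathrm{Id}+s\Sigma/2$, $\nu_s=\mathcal N(\Gamma_s)$, and $\mu_{i,s}=(1-s)\mu_i+s[m_i]$. The path $Q_s=Y\nu_s\mathrm{Poi}(sJ)\prod_i\mu_{i,s}$ joins the two measures. Its derivative is

$$Q_s'=\mathrm{Poi}(sJ)\sum_iR_iY\nu_s\prod_{j\ne i}\mu_{j,s},$$

where

$$R_i=[m_i]-\mu_i+L_i\mu_{i,s},\qquad L_i=\mathbb E\big(\tfrac14\partial^2_{X_i-m_i}+\tfrac18\Delta_{2(X_i-m_i)}\big).$$

We first expand $R_i$ in finite differences. Let $0,v_{i1},\dots,v_{iq}$, with $q\le1/p$, be the vectors representing the atoms of step $i$. We carry out the expansion in $\mathbb R^q$, with the $v_{ia}$ replaced by the standard basis, and then map linearly to $\mathbb R^r$. In $\mathbb R^q$, the expression $R_i$ is a bounded combination of point masses and their second derivatives, supported in a bounded set.

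Put $\psi(y)=\frac12\mathbb E\langle X_i-m_i,y\rangle^2+\frac16\mathbb E\langle X_i-m_i,y\rangle^3$. The Laplace transforms of $L_i$ and of $[-m_i]\mu_i-1$ are both $\psi(y)+O(|y|^4)$. That of $[-m_i]\mu_{i,s}$ is $1+O(|y|^2)$. So $R_i$ annihilates all polynomials of degree at most 3.

Let $k=4+\lceil24/\epsilon\rceil$. For a multi-index $\alpha$, let $\Delta_i^\alpha=\prod_a\Delta_{v_{ia}}^{\alpha_a}$, and let $c_{i\alpha}=O(1)$ be the value of $R_i$ on the polynomial $\prod_a\binom{x_a}{\alpha_a}$. By Newton's formula,

$$R_i=\sum_{4\le|\alpha|<k}c_{i\alpha}\Delta_i^\alpha+\widetilde R_i,$$

where $\widetilde R_i$ annihilates all polynomials of degree less than $k$.

Let $\rho_i=\max_a|v_{ia}|_{\Gamma_s}\le K^{-1/2}$. Apply Taylor's theorem and (3) to the $L^1$-valued function $x\mapsto[\sum_ax_av_{ia}]\nu_s$. This gives

$$\|\widetilde R_i\nu_s\|=O(\rho_i^k)=O(\lambda^2\rho_i^4),$$

since $K^{-(k-4)/2}\le D^{-4}\le\lambda^2$.

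Next fix one of the $O(1)$ multi-indices $\alpha$. For each $i$ in which it occurs, write $\Delta_i^\alpha=\Delta_f\Delta_g\Delta_h\Delta_i^{\alpha'}$, where $f,g,h$ are atoms of step $i$ and $|\alpha'|\ge1$. Replacing $Y$ by $Y_{g,h}$ costs $O(\lambda^2)\|\Delta_i^\alpha\nu_s\|=O(\lambda^2\rho_i^4)$. We then have

$$\|\Delta_f\|^2_{\mu_{i,s}}\le\frac2{p(1-s)},\qquad\|\Delta_g\Delta_hY_{g,h}\|_Y=O(\lambda),\qquad\|\Delta_i^{\alpha'}\nu_s\|_{\nu_s}=O(\rho_i).$$

The last bound follows from (2), because $\Delta_i^{\alpha'}$ is a sum of $O(1)$ terms $\pm\Delta_u$ with $|u|_{\Gamma_s}\le k\rho_i$. Apply (1) and Lemma 1 with $\nu=Y\nu_s$, and sum over $\alpha$:

$$\|Q_s'\|=O\Big(\frac\lambda{\sqrt{1-s}}\Big(\sum_i\rho_i^2\Big)^{1/2}+\lambda^2\sum_i\rho_i^4\Big).$$

Since $0$ and $v_{ia}$ both have probability at least $p$, we have $v_{ia}v_{ia}^T\preceq\Sigma_i/p^2$. Also $(v^T\Gamma_s^{-1}v)^2\le v^T\Gamma_s^{-2}v$ for $|v|\le1$. Therefore

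$$\sum_i\rho_i^2\le\frac{\operatorname{tr}(\Sigma\Gamma_s^{-1})}{p^2}\le\frac{2r}{p^2s},\qquad\int_0^1\sum_i\rho_i^4\,ds\le\int_0^1\frac{\operatorname{tr}(\Sigma\Gamma_s^{-2})}{p^2}\,ds\le\frac{2r}{p^2K}.$$

As $1/\sqrt{s(1-s)}$ is integrable, $\int_0^1\|Q_s'\|\,ds=O(\lambda\sqrt d+\lambda^2d)=O(\eta)$. $\square$

### 5.5 Sparse Jumps

The law $\Xi$ has a large Gaussian factor, which allows us to discard most of its jumps.

**Lemma 7** *The law $\Xi$ is within $O(\eta)$ of a law $[m']\,\mathcal N(\Gamma)\,\mathrm{Poi}(J')$ with $\Gamma\succeq\mathrm{Id}$, where $J'$ is a sum of $O(N)$ point masses, each of weight at most $N$ and located in the ball of radius 4.*

**Proof.** Write $J=\sum_jw_j[u_j]$, with $p/8\le w_j\le1/8$ and $|u_j|\le4$. Let $\Gamma_*=\mathrm{Id}+\Sigma/4$, $\nu=\mathcal N(\Gamma_*)$, and $a_j=|u_j|_{\Gamma_*}^2$. Then $\sum_jw_ju_ju_j^T=\Sigma/2\preceq2\Gamma_*$, so $\sum_jw_ja_j\le2r$. Define $J'=\sum_jw_j'[u_j]$ as follows.

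- For a *large* jump, with $a_j>\lambda$, set $w_j'=w_j$.
- For a *small* jump, with $a_j<\lambda^2/d$, set $w_j'=0$.
- For every other jump, independently set $w_j'=w_j\lambda/a_j$ with probability $a_j/\lambda$, and $w_j'=0$ otherwise.

All weights are at most $N$, and the expected number of nonzero weights is at most $\sum_ja_j/\lambda=O(N)$.

Let $\Theta_j=\Delta_{u_j}+\partial_{u_j}-\frac12\partial_{u_j}^2$ and $\Theta=\sum_j(w_j'-w_j)\Theta_j$. By (2), $\|\Theta_j\nu\|_\nu^2\le a_j^3$ when $a_j\le1$. The small jumps contribute at most $\sum w_ja_j^{3/2}=O(\eta)$ to $\|\Theta\nu\|_\nu$. The sampled jumps contribute independent centered terms, whose total variance is at most $\sum(w_j^2\lambda/a_j)a_j^3=O(\eta^2)$. Thus $\mathbb E\|\Theta\nu\|=O(\eta)$.

We must also control the change in covariance. Let $M=\sum M_j$, where $M_j=(w_j'-w_j)u_ju_j^T$ and $j$ ranges over the sampled jumps. In coordinates where $\Gamma_*=\mathrm{Id}$, we have $\|M_j\|_{\rm op}\le\lambda$ and $\sum\mathbb EM_j^2\preceq\lambda\,\mathrm{Id}$. Using $\operatorname{tr}(ABAB)\le\operatorname{tr}(A^2B^2)$ for symmetric matrices, we get

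$$\mathbb E\operatorname{tr}M^4\le3\operatorname{tr}\Big[\Big(\sum\mathbb EM_j^2\Big)^2\Big]+\sum\mathbb E\operatorname{tr}M_j^4=O(r\lambda^2)=O(\eta^2).$$

By Markov's inequality, some outcome has $O(N)$ nonzero weights, $\|\Theta\nu\|=O(\eta)$, and $M\preceq\Gamma_*$.

Now move the jump measure linearly from $J$ to $J'$, adjusting the shift and the Gaussian covariance to keep the total mean and covariance fixed. Removing small jumps only enlarges the Gaussian covariance, so it stays at least $K\,\mathrm{Id}+\Sigma/2-\Gamma_*\succeq\Gamma_*$. Every law on this path therefore has $\nu$ as a factor. The derivative of the path is $\Theta$ applied to the current law, so its norm is at most $\|\Theta\nu\|=O(\eta)$. $\square$

### 5.6 Gaussians on a Torus

The covariance $\Gamma$ may be arbitrarily large. However, the map $\mathbb R^r\to\mathbb T$ factors through the torus $\mathbb R^r/\Lambda_I$, where very wide directions wrap around and need not be described.

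**Lemma 8** *The Gaussians on $\mathbb R^r$ with arbitrary mean and covariance $\Gamma\succeq\mathrm{Id}$, reduced modulo $\Lambda_I$, have an $O(\eta)$-cover of size $2^{O(d^2\log D)}$.*

**Proof.** Round the mean to $Q^{-1}\mathbb Z^r$, where $Q=\lceil r/\eta\rceil$. This costs $O(\eta)$ and leaves at most $nQ^r$ choices modulo $\Lambda_I$.

Let $\Lambda_1$ be a $(1/D)$-core of $\Lambda_I$ for the norm $|\cdot|_\Gamma$, and let $W_1$ be its span. By Lemma 2, adding a uniform point of $W_1/\Lambda_1$ changes the reduced Gaussian by at most $\eta$. Let $U$ be the standard orthogonal complement of $W_1$. The resulting law is determined by the mean, the subspace $U$, and the covariance $\Gamma_U$ of the orthogonal projection onto $U$.

Comparing $\Lambda_1$ with $\Lambda_I$ in Definition 2 shows that the projection of $\Lambda_I$ onto $U$ has determinant at least $D^{-r}$ for the quotient norm $|\cdot|_{\Gamma_U}$. This projection has index at most $n$ in the projection of $\mathbb Z^r$, which is the dual lattice of $U\cap\mathbb Z^r$. Hence

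$$\det(U\cap\mathbb Z^r)\cdot\sqrt{\det\Gamma_U}\le nD^r=2^{O(d\log D)}.$$

Both factors on the left are at least 1, so each obeys this bound.

By Minkowski's second theorem, $U$ has a basis of integer vectors whose lengths have product at most $r^{r/2}\det(U\cap\mathbb Z^r)$. Writing them down takes $O(d^2\log D)$ bits.

Finally, fix $U$, of dimension $u$, and an orthonormal basis for it. The matrix $S=\Gamma_U^{-1/2}$ has $\|S\|_{\rm op}\le1$ and $\det S\ge2^{-O(d\log D)}$. Associate with it the set $\{(\mathrm{Id}+E)S:\max_{a,b}|E_{ab}|\le\eta/r\}$. This set lies in $[-2,2]^{u\times u}$ and has volume $(2\eta/r)^{u^2}(\det S)^u$. A maximal disjoint family of such sets thus has $2^{O(d^2\log D)}$ members. If the sets for $S$ and $S'$ meet, then $\|S'S^{-1}-\mathrm{Id}\|_{\rm Fr}=O(\eta)$. The two Gaussians then have relative entropy $O(\eta^2)$, and they are within $O(\eta)$ by Pinsker's inequality. $\square$

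### 5.7 Counting the Descriptions

**Proof of Theorem 2.** By (7) and Lemmas 6 and 7, $\mu$ is within $O(K\eta)$ of

$$[x_0]\,YY'\;\Pi\big([m']\,\mathcal N(\Gamma)\,\mathrm{Poi}(J')\big).$$

We discretize the ingredients as follows.

- The element $x_0$ and the list $I$, which determines $\Pi$, take $O(d^2)$ bits.
- Round each of the at most $5N$ steps in $YY'$ to $l_1$ accuracy $\eta/N$. They take $O(N(d+\log D))$ bits.
- Round each weight of $J'$ to accuracy $\eta/N$ and each location to accuracy $\eta/N^2$. They take $O(Nd\log D)$ bits. Changing a weight by $x$ changes the law by at most $2|x|$. Moving a jump of weight $w$ by $y$ changes it by at most $w|y|$, because $\Gamma\succeq\mathrm{Id}$.
- Lastly, replace the Gaussian using Lemma 8. It takes $O(d^2\log D)$ bits.

These changes add $O(\eta)$ to the error, which remains below $\delta$ for large $D$. The total length of the description is

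$$O(Nd\log D)=O\big(K^2d^{5/2}\delta^{-1}\log D\big)=O\big((d^{5/2}/\delta)^{1+\epsilon}\big).\qquad\square$$

The theorem extends to a robot that can occasionally observe its exact position, an idealized version of the scout in [10]. A point mass is itself a $p$-step, so every belief after such an observation is again a product of $p$-steps. The cover constructed above at most doubles in size.

Some lower bound on the transition probabilities is necessary. Suppose that the slipping robot succeeds only with probability $a/n$, for a small constant $a$. Taking each action in a set $S\subseteq\mathbb Z_n\setminus\{0\}$ once gives a belief within $O(a^2)$ of $1+\frac an\sum_{g\in S}\Delta_g$. There are $2^{\Omega(n)}$ sets that differ pairwise in at least $n/4$ elements, so $\mathcal C(\delta)=2^{\Omega(n)}$ for a small constant $\delta$.

## 6 Conclusion

For open-loop circulant POMDPs with nonzero transition probabilities at least a fixed $p<1/2$, the worst-case covering number at a fixed radius $\delta\le1/2$ is $\exp((\log n)^{5/2+o(1)})$. Within this class, the dependence of the bound in [10] on the number of actions and on the eigenvalues can be removed entirely, but the result cannot be made polynomial.

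These results concern the size of covers, and they do not give a lower bound on planning time. Two cases of the covering problem also remain open. One is the dependence on $\delta$ below $(\log n)^{-1/2}$. The other is symmetric noise, such as $p=1/2$. There Theorem 2 still applies, but the third moments used in Theorem 1 vanish, and the true exponent may be smaller.
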